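# Faster algorithms for the John Ellipsoid of a polytope without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Cousins, Lee and Yang approximate the John Ellipsoid of a symmetric polytope with $m$ constraints in $\mathbb R^n$ in time $O(\epsilon^{-1}mn^2\log(m/n))$, keeping an $e^{-O(n\epsilon)}$ fraction of its volume. We reach this volume guarantee for arbitrary polytopes in time $\tilde O(\epsilon^{-1}(mn+n^{2.5}))$. We reach a $1-\epsilon$ fraction in time $\tilde O(\min\{mn^2+n^5,\ mn^3\})$, which is polylogarithmic in $1/\epsilon$. On symmetric input, both algorithms also return weights with the guarantee of Cohen et al. The algorithms are randomized and use real arithmetic and fast matrix multiplication. They are given concentric balls inside and around the polytope, and depend polylogarithmically on the ratio of the radii.

## 1 Introduction

Let $P=\{x\in\mathbb R^n: a_i^\top x\le 1,\ i\in[m]\}$ be bounded, and let $A$ be the matrix with nonzero rows $a_i^\top$. Among the ellipsoids inside $P$, exactly one has the largest volume. This is the John Ellipsoid $E_J$. Dilating it by $n$ about its center covers $P$, and a factor $\sqrt n$ suffices when $P$ is symmetric [Joh48].

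The John Ellipsoid is used to round polytopes before sampling and to choose query points in cutting plane methods [TKE88]. In the symmetric case it is dual to D-optimal design [Tod16]. The polytopes in the first two applications are usually not symmetric.

For symmetric $P$, Cohen, Cousins, Lee and Yang [CCLY19] compute, in time $O(\epsilon^{-1}mn^2\log(m/n))$, weights $w\ge0$ with
$$\sum_i w_i=n,\qquad a_i^\top(A^\top\operatorname{diag}(w)A)^{-1}a_i\le 1+\epsilon\quad\text{for all } i. \tag{1}$$
Such weights give a rounding of ratio $\sqrt{(1+\epsilon)n}$ and an inscribed ellipsoid of volume at least $e^{-n\epsilon/2}\operatorname{vol}(E_J)$. A $1-\epsilon$ fraction of the volume therefore costs $O(\epsilon^{-1}mn^3\log(m/n))$.

### 1.1 Our Contribution

We remove the symmetry assumption and lower the running time. The following conventions hold throughout.

- We are given $R$ with $\mathbb B\subseteq P\subseteq R\mathbb B$, where $\mathbb B$ is the unit ball. For symmetric $P$, a linear change of variables costing $O(mn^{1.5})$ achieves $R=\sqrt m$.
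- We take $\epsilon\in(0,1)$ and $L=\log(2mR/\epsilon)$. The notation $\tilde O$ hides powers of $L$. Each algorithm succeeds with probability at least $1-e^{-L}$.
- Time counts operations on reals, including elementary functions and Gaussian samples.
- An ellipsoid is returned as a center $x$ and weights $u\geq 0$, representing $\{z:\sum_i u_i(a_i^\top(z-x))^2\le1\}$. Forming its matrix costs a further $O(mn^{1.5})$.

**Theorem 1.1 (Volume).** In time $\tilde O(\epsilon^{-1}(mn+n^{2.5}))$ we can find an ellipsoid $E\subseteq P$ with $\operatorname{vol}(E)\ge e^{-n\epsilon}\operatorname{vol}(E_J)$. If $P$ is symmetric, we can find weights satisfying (1) in the same time.

For $m\ge n^{1.5}$, this is $\tilde O(1/\epsilon)$ times the size of a dense input. The second result removes the polynomial dependence on $1/\epsilon$.

**Theorem 1.2 (High accuracy).** In time
$$\tilde O\big(mn^2+n^{3.5}+\min\{m,n^2\}^{2.5}\big)$$
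we can find an ellipsoid $E\subseteq P$ with $\operatorname{vol}(E)\ge(1-\epsilon)\operatorname{vol}(E_J)$ whose dilation by $(1+\epsilon)n$ about its center contains $P$. If $P$ is symmetric, we can find weights satisfying (1) in the same time.

This bound is $\tilde O(mn^3)$ for every $m$, so the factor $1/\epsilon$ in the volume bound of [CCLY19] becomes polylogarithmic. For $m\ge n^3$ it is $\tilde O(mn^2)$, and the same happens to the factor $1/\epsilon$ in their main theorem.

Without symmetry, Theorem 1.1 controls only the volume. A separate short iteration gives a rounding.

**Theorem 1.3 (Rounding).** In time $\tilde O\big(\epsilon^{-1}(mn\min\{\epsilon^{-1},\sqrt n\}+n^{2.5})\big)$ we can find an ellipsoid $E\subseteq P$ such that $P$ lies in a translate of $(1+\epsilon)nE$.

### 1.2 Related Works

For symmetric polytopes, first-order methods reach a $1-\epsilon$ fraction of the volume in time $\tilde O(mn^3/\epsilon)$ [KY05, Tod16]. The sketched algorithms of [CCLY19, CLS+25] reach (1) with leading term $\tilde O(\epsilon^{-2}mn)$ on dense input. Woodruff and Yasuda [WY24] obtain $O(\epsilon^{-1}mn\log(m/n))$ when $m$ is sufficiently large in terms of $n$ and $n\gg\operatorname{poly}(\epsilon^{-1}\log m)$. Theorem 1.1 extends this rate, up to logarithms, to all $\epsilon$ and all polytopes with $m\ge n^{1.5}$. Li, Yu, Jiang, Gao and Han [LYJ+26] reach high accuracy on nondegenerate symmetric instances, after a setup whose cost depends on the instance.

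For general polytopes, interior-point methods take time $\tilde O(m^{3.5})$ [KT93, Nem99, Ans02]. The cutting plane method of [JLSW20] needs $\tilde O(n^2)$ scans of the constraints and $\tilde O(n^6)$ further time. Sun [Sun26] studies the polarity process for this problem. Lee and Sidford [LS15] compute an $O(n)$-rounding in time $\tilde O(\sqrt n(\operatorname{nnz}(A)+n^2))$.

Theorem 1.2 improves on $m^{3.5}$ whenever $m\ge n^{1+\Omega(1)}$. For $m$ close to $n$ we claim no gain at high accuracy, since interior-point methods also benefit from fast matrix multiplication.

#### 1.2.1 Relation with [CCLY19] and [KT93]

We take the multiplicative iteration, the averaging of iterates and the telescoping argument from [CCLY19]. The reduction to a few programs with linear constraints is due to Khachiyan and Todd [KT93].

We add three ingredients. A weighted analytic center in every round lets the multiplicative iteration solve the Khachiyan–Todd program. A new leverage score estimator needs only a constant number of Gaussian vectors per round. Finally, a local iteration reaches high accuracy through polylogarithmically many $\ell_1$-regressions, which we solve with the algorithm of [BLL+21].

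The estimator combines the sketch of [SS11] with the idea of an anchor point from variance-reduced gradient methods [JZ13]. Batching sketches by fast matrix multiplication appears in [WY24].

## 2 Problem Formulation

Write $|\cdot|$ for the Euclidean norm, and set
$$s_i(x)=1-a_i^\top x,\qquad M(w)=\sum_i w_ia_ia_i^\top,\qquad \sigma_i(w)=a_i^\top M(w)^{-1}a_i .$$
The leverage scores $w_i\sigma_i(w)$ lie in $[0,1]$ and sum to $n$. The function $w\mapsto\log\sigma_i(w)$ is convex [CCLY19, Lemma 3.4].

From $\mathbb B\subseteq P\subseteq R\mathbb B$ we get
$$|a_i|\le1,\qquad 0\le s_i\le 2R\ \text{ on }P,\qquad \max_i|a_i^\top h|\ge|h|/R .$$
Call a positive number *moderate* if it lies between $e^{-O(L)}$ and $e^{O(L)}$. If the entries of $w$ are moderate, so are the eigenvalues of $M(w)$. In proofs, "with high probability" means with failure probability $e^{-CL}$ for a constant $C$ as large as we wish. This absorbs all union bounds.

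The ellipsoid $E(x,X)=x+X^{1/2}\mathbb B$ lies in $P$ if and only if $(a_i^\top Xa_i)^{1/2}\le s_i(x)$ for all $i$. Write $E_J=E(x_J,X_J)$ and $\operatorname{gap}(X)=\log\det X_J-\log\det X$. Following [KT93], consider the program
$$\text{Maximize }\log\det X\quad\text{subject to}\quad X\succ0,\quad a_i^\top Xa_i\le s_i(y)\ \ \forall i\in[m]. \tag{2}$$

**Lemma 2.1 (Optimality criteria).** Program (2) has an optimum $(X^*,y^*)$, and there is $w^*\ge0$ with
$$M(w^*)=(X^*)^{-1},\qquad \sum_i w_i^*a_i=0,\qquad a_i^\top X^*a_i=s_i(y^*)\ \text{ if }w_i^*>0 .$$
Moreover, $\sum_i w_i^*s_i(z)=n$ for every $z$.

*Proof.* The feasible set is nonempty and bounded, and the objective tends to $-\infty$ at singular $X$. So an optimum exists. The $m$ constraints are linear, so multipliers $w^*$ exist, and the displayed identities are the KKT conditions. The sum $\sum_i w_i^*s_i(z)$ does not depend on $z$. At $z=y^*$ it equals $\operatorname{Tr}(M(w^*)X^*)=n$. ∎

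We relax these conditions as follows.

**Definition 2.2.** A pair $(w,y)\in\mathbb R^m_{\ge0}\times P$ with $M(w)\succ0$ is an *$\epsilon$-certificate* if
$$\sigma_i(w)\le e^\epsilon s_i(y)\quad\forall i\in[m],\qquad\qquad \sum_i w_is_i(z)\le e^\epsilon n\quad\forall z\in P .$$

Suppose that $P$ is symmetric, with rows listed in pairs $\pm a_i$. One slack in each pair is at most $1$, so $\sigma_i(w)\le e^\epsilon$. Taking $z=0$ gives $\sum_iw_i\le e^\epsilon n$. Hence an $(\epsilon/3)$-certificate, rescaled to total weight $n$, satisfies (1).

For general $P$ we use the halving argument of [KT93].

**Lemma 2.3 (Certificates give large volume).** An ellipsoid $E\subseteq P$ with $\operatorname{vol}(E)\ge e^{-3n\epsilon}\operatorname{vol}(E_J)$ can be found from $\epsilon$-certificates for $O(L)$ polytopes, in $\tilde O(mn)$ additional time. Each polytope has $m$ constraints and lies between $\mathbb B$ and $e^{O(L)}\mathbb B$.

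*Proof.* Suppose $E(0,X)\subseteq P$, let $(w,y)$ be an $\epsilon$-certificate, and put $X'=e^{-\epsilon}M(w)^{-1}$. Then
$$a_i^\top X'a_i\le s_i(y)\le\Big(\frac{1+s_i(y)}2\Big)^2=s_i(y/2)^2,$$
so $E(y/2,X')\subseteq P$. The matrix
$$X^{1/2}M(w)X_J^{1/2}=\sum_iw_i(X^{1/2}a_i)(X_J^{1/2}a_i)^\top$$
has nuclear norm at most $\sum_iw_is_i(x_J)\le e^\epsilon n$. By AM–GM on its singular values, its determinant is at most $e^{n\epsilon}$. This rearranges to
$$\operatorname{gap}(X')\le\tfrac12\operatorname{gap}(X)+2n\epsilon .$$

Start from $\mathbb B$, whose gap is at most $2n\log R$. Repeat this step, each time moving the origin to the new center $x$, so that the rows become $a_i/s_i(x)$. After $O(L)$ steps the gap is at most $6n\epsilon$, which is the volume bound.

Each step reduces the slacks of the center by a factor of at most $2$. So after $j$ steps, $2^{-j}\mathbb B\subseteq P-x\subseteq2R\mathbb B$. Certificates are invariant under scaling, and we scale by $2^j$. ∎

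We also need a known stability fact [TKE88], whose proof we include.

**Lemma 2.4 (Large volume is good rounding).** If $E\subseteq P$ and $\operatorname{vol}(E)\ge e^{-\epsilon^2/100}\operatorname{vol}(E_J)$, then the dilation of $E$ by $(1+\epsilon)n$ about its center contains $P$.

*Proof.* Choose coordinates with $E_J=\mathbb B$. John's theorem gives unit vectors $v_j$ and weights $c_j>0$ with $\sum c_jv_jv_j^\top=I$, $\sum c_jv_j=0$, and $P\subseteq P':=\{z:v_j^\top z\le1\ \forall j\}$. Every $z\in P'$ equals $-\sum c_j(1-v_j^\top z)v_j$, where the coefficients $c_j(1-v_j^\top z)$ are nonnegative and sum to $n$. Thus $P'\subseteq n\mathbb B$.

Write $E=x+B\mathbb B$ with $B\succ0$. Then
$$\operatorname{Tr}B\le\sum c_j|Bv_j|\le\sum c_j(1-v_j^\top x)=n .$$
So each eigenvalue $\lambda$ of $B$ satisfies $\lambda-1-\log\lambda\le\epsilon^2/100$, and hence $|\lambda-1|\le\delta:=\epsilon/5$. It follows that $v_j^\top x\le1-|Bv_j|\le\delta$, so $x\in\delta P'$ and $|x|\le n\delta$. Therefore $P-x\subseteq n\frac{1+\delta}{1-\delta}B\mathbb B$, and $\frac{1+\delta}{1-\delta}\le1+\epsilon$. ∎

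## 3 Main Algorithm

Algorithm 1 turns a $\delta$-certificate into a $(\delta/2)$-certificate. The iteration of [CCLY19] replaces the weights by their leverage scores. We follow this with a centering step, which restores the condition $\sum_iw_ia_i=0$ approximately. The next lemma is proved in Appendix B.

**Lemma 3.1 (Weighted centers).** Given moderate $\pi\in\mathbb R^m_{>0}$ and moderate $\eta<1$, we can find, with high probability and in time $\tilde O(mn+n^{2.5})$, an interior point $y$ of $P$ with
$$\sum_i\pi_i\frac{s_i(z)}{s_i(y)}\le e^\eta\|\pi\|_1\qquad\forall z\in P. \tag{3}$$

We call such a $y$ an *$\eta$-center* of $\pi$.

To estimate $\sigma(w)$, we compare $w$ with a fixed *anchor* $w^0$. Put
$$M_0=M(w^0),\quad Q=M_0^{-1/2}M(w)M_0^{-1/2},\quad p_i^0=M_0^{-1/2}a_i,\quad p_i=Q^{-1/2}p_i^0 .$$
Then $|p_i^0|^2=\sigma_i(w^0)$ and $|p_i|^2=\sigma_i(w)$. Let $G$ be a $q\times n$ standard Gaussian matrix with $q=242$, and let $\varphi_i$ be the angle between $Gp_i$ and $Gp_i^0$. Our estimator is
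$$\tilde\sigma_i=\sigma_i(w^0)\,\frac{|Gp_i|^2}{|Gp_i^0|^2}\Big(1-\frac{2\sin^2\varphi_i}{q-1}\Big)^{-1}. \tag{4}$$
The noise in the ratio cancels when $p_i$ and $p_i^0$ are nearly parallel. The last factor makes $1/\tilde\sigma_i$ unbiased.

> **Algorithm 1: Halving the error of a certificate**
>
> **Input:** a $\delta$-certificate $(w^0,y^0)$ with $\epsilon\le\delta\le1$ and $w^0$ moderate; or $\delta=2$ and $w^0=\mathbf 1$.
>
> 1. Set $\eta=\delta/100$, $T=\lceil CL/\eta\rceil$ for a large constant $C$, and $\pi^1=\frac nm\mathbf 1$.
> 2. For $k=1,\dots,T$:
>    - Let $y^k$ be an $\eta$-center of $\pi^k$, and set $w_i^k=\pi_i^k/s_i(y^k)$.
>    - With a fresh $G$, let $\tilde\sigma^k$ be the estimator (4) for $w^k$. Compute $\hat\sigma^k$ within a factor $e^{\pm\eta}$ of it.
>    - Set $\pi_i^{k+1}=w_i^k\hat\sigma_i^k+\eta/m$.
> 3. Return $\bar w=\frac1T\sum_{k\le T}w^k$, $\ \bar y=\frac1T\sum_{k\le T}y^k$ and $\gamma=\frac{e^\eta}T\sum_{k\le T}\|\pi^k\|_1-n$.

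**Theorem 3.2 (Main Result).** Run Algorithm 1 independently $O(L)$ times and keep the run with the smallest $\gamma$. With high probability, its output $(\bar w,\bar y)$ is a $(\delta/2)$-certificate.

**Theorem 3.3 (Performance of Algorithm 1).** With high probability, one run takes time $\tilde O(\delta^{-1}(mn+n^{2.5}))$, all its subroutines meet their guarantees, and $\bar w$ is moderate.

Theorem 3.3 is proved in Appendix C. For Theorem 3.2, we imagine that any failed subroutine call is replaced by an exact one. With high probability this changes nothing, and it lets us take expectations freely. We need two lemmas.

**Lemma 3.4 (Moments of the estimator).** Let $V(w)=\min\{n,\ \operatorname{Tr}Q-n-\log\det Q\}$. Then
$$\mathbf E\frac{\sigma_i(w)}{\tilde\sigma_i}=1,\qquad \mathbf E\frac{\tilde\sigma_i}{\sigma_i(w)}\le2,\qquad \mathbf E\sum_iw_i\tilde\sigma_i\le n+\frac{V(w)}{40}.$$

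*Proof.* Let $\theta_i$ be the angle between $p_i$ and $p_i^0$. Put $x=Gp_i/|p_i|$ and $x_0=Gp_i^0/|p_i^0|$, so that
$$\frac{\sigma_i(w)}{\tilde\sigma_i}=\frac{|x_0|^2}{|x|^2}\Big(1-\frac{2\sin^2\varphi_i}{q-1}\Big).$$
We can write $x_0=\cos\theta_i\,x+\sin\theta_i\,x'$ with $x,x'$ independent standard Gaussians in $\mathbb R^q$. The quantity $|x_0|^2\sin^2\varphi_i$ is the squared length of the part of $x_0$ orthogonal to $x$. Conditioning on $x$ and using $\mathbf E|x|^{-2}=1/(q-2)$ gives
$$\mathbf E\frac{|x_0|^2}{|x|^2}=1+\frac{2\sin^2\theta_i}{q-2},\qquad \mathbf E\frac{|x_0|^2\sin^2\varphi_i}{|x|^2}=\frac{(q-1)\sin^2\theta_i}{q-2}.$$
The first claim follows.

Both identities remain true with $x$ and $x_0$ exchanged. Since $(1-t)^{-1}\le1+2t$ on $[0,1/2]$, we obtain
$$\mathbf E\frac{\tilde\sigma_i}{\sigma_i(w)}\le1+\frac{6\sin^2\theta_i}{q-2}=1+\frac{\sin^2\theta_i}{40}.$$

It remains to show that $\sum_iw_i|p_i|^2\sin^2\theta_i\le V(w)$. The sum is at most $n$. Also $|p_i|\sin\theta_i\le|p_i-p_i^0|=|(I-Q^{1/2})p_i|$ and $\sum_iw_ip_ip_i^\top=I$, so the sum is at most $\|I-Q^{1/2}\|_F^2$. Finally, $(1-\sqrt\lambda)^2\le\lambda-1-\log\lambda$ for all $\lambda>0$. ∎

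**Lemma 3.5 (Telescoping).** There is a random variable $\alpha\ge0$, with $\mathbf E\alpha\le2\eta$ and with $\alpha\le2\eta$ with high probability, such that:

1. $\sigma_i(\bar w)\le e^\alpha s_i(\bar y)$ for all $i$;
2. $\sum_i\bar w_is_i(z)\le n+\gamma$ for all $z\in P$;
3. $-\frac1T\sum_k\log\det(M(w^k)X^*)\le n\alpha$.

*Proof.* Write $\sigma_i^k=\sigma_i(w^k)$ and define
$$\Xi=\log\Big(1+\sum_i\prod_{k<T}\frac{\sigma_i^k}{\tilde\sigma_i^k}\Big),\qquad \alpha=\eta+\frac{\log m+\Xi}T .$$
Applying Lemma 3.4 conditionally in each round gives $\mathbf Ee^\Xi=m+1$. Hence $\mathbf E\,\Xi\le\log(m+1)$ and $\Pr[\Xi>\log(m+1)+t]\le e^{-t}$. This proves the claims on $\alpha$.

For $k<T$ we have $\hat\sigma_i^k/s_i(y^k)\le\pi_i^{k+1}/\pi_i^k$. Leverage scores are at most $1$, so $\sigma_i^T/s_i(y^T)\le1/\pi_i^T$. Multiplying these inequalities gives
$$\frac1T\sum_{k=1}^T\log\frac{\sigma_i^k}{s_i(y^k)}\le\alpha. \tag{5}$$
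Item 1 follows from the convexity of $\log\sigma_i$ and the concavity of $\log s_i$. Item 2 is the average of (3) over the rounds.

For item 3 we use an inequality of Ball [Bal89]. On the support of $w^*$, put $\tau_i=w_i^*s_i(y^*)$ and $v_i=(X^*)^{1/2}a_i/\sqrt{s_i(y^*)}$. By Lemma 2.1 the $v_i$ are unit vectors, $\sum_i\tau_iv_iv_i^\top=I$, and $\sum_i\tau_i=n$. For $H=(X^*)^{-1/2}M(w^k)^{-1}(X^*)^{-1/2}$, Jensen's inequality gives
$$-\log\det(M(w^k)X^*)=\sum_i\tau_iv_i^\top(\log H)v_i\le\sum_i\tau_i\log(v_i^\top Hv_i)=\sum_i\tau_i\log\frac{\sigma_i^k}{s_i(y^*)} .$$
Furthermore,
$$\sum_i\tau_i\log\frac{s_i(y^k)}{s_i(y^*)}\le\sum_iw_i^*\big(s_i(y^k)-s_i(y^*)\big)=0 .$$
So we may replace $s_i(y^*)$ by $s_i(y^k)$ in the upper bound. Now average over $k$ and apply (5). ∎

*Proof of Theorem 3.2.* Let $\Theta=\gamma+n\alpha$, which has finite expectation by Lemma 3.4. Item 2 at $z=y^*$ gives $\frac1T\sum_k\operatorname{Tr}(M(w^k)X^*)\le n+\gamma$. Together with item 3,
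$$\Theta\ge\frac1T\sum_k\Big(\operatorname{Tr}(M(w^k)X^*)-n-\log\det(M(w^k)X^*)\Big)\ge0 .$$

We claim that $\bar V=\frac1T\sum_kV(w^k)$ satisfies
$$\bar V\le3n\delta+3\Theta. \tag{6}$$
For $\delta=2$ this holds because $\bar V\le n$. Otherwise the anchor is a certificate, and item 2 at $z=y^0$ gives
$$\frac1T\sum_k\operatorname{Tr}(M_0^{-1}M(w^k))=\sum_i\bar w_i\sigma_i(w^0)\le e^\delta(n+\gamma).$$
Also $\operatorname{Tr}(M_0X^*)\le\sum_iw_i^0s_i(y^*)\le e^\delta n$, so $\log\det(M_0X^*)\le n\delta$. With item 3, we get
$$\bar V\le e^\delta(n+\gamma)-n+n\delta+n\alpha\le3n\delta+e^\delta\Theta,$$
which proves (6).

By Lemma 3.4, $\mathbf E\|\pi^{k+1}\|_1\le e^\eta(n+\mathbf EV(w^k)/40)+\eta$. Since $\|\pi^1\|_1=n$ and $V\ge0$, this gives $\mathbf E\gamma\le5n\eta+\mathbf E\bar V/30$. By (6),
$$\mathbf E\Theta\le7n\eta+\tfrac1{10}(n\delta+\mathbf E\Theta),\qquad\text{so}\qquad\mathbf E\Theta\le n\delta/4 .$$
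Markov's inequality gives $\gamma\le\Theta\le n\delta/2$ with probability at least $1/2$. So with high probability the selected run has $\gamma\le n\delta/2$, and all runs have $\alpha\le2\eta$. Items 1 and 2 then say that $(\bar w,\bar y)$ is a $(\delta/2)$-certificate. ∎

*Proof of Theorem 1.1.* Apply Theorems 3.2 and 3.3 with $\delta=2,1,\frac12,\dots$ in turn. This produces an $(\epsilon/3)$-certificate in the stated time. Then use Lemma 2.3 and the remark after Definition 2.2. ∎

## 4 Faster Algorithm for High Accuracy

A certificate of accuracy about $1/n$ determines $X^*$ to within a small constant in relative Frobenius norm. In that region $\log\det$ is well conditioned, so gradient steps converge quickly. We impose the constraints by a quadratic penalty, which also supplies the weights.

> **Algorithm 2: A certificate of high accuracy**
>
> 1. Use Section 3 to find a $\frac1{4000n}$-certificate $(w^0,y^0)$. Factor $M(w^0)=KK^\top$ and set $v_i=K^{-1}a_i$.
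> 2. Set $Z=I$, $\xi=\epsilon/C$ for a large constant $C$, and $\beta=n^2/\xi^2$.
> 3. Repeat $O(L)$ times:
>    - Set $Y=Z+Z^{-1}$ and write $e_i(Z',y)=v_i^\top Z'v_i-s_i(y)$.
>    - Over symmetric $Z'$ and $y\in\mathbb R^n$, find a minimizer $(\tilde Z,\tilde y)$, up to additive error $\xi^2/(32\beta mR^2)$, of
>    $$F(Z',y)=\tfrac12\|Z'-Y\|_F^2+\tfrac\beta2\sum_ie_i(Z',y)_+^2 .$$
>    - Set $Z=\tilde Z$ and $\tilde w_i=\beta\,e_i(\tilde Z,\tilde y)_+$.
> 4. Return $(\tilde w,\ \tilde y/(1+\xi))$.

**Theorem 4.1 (Performance of Algorithm 2).** With high probability, Algorithm 2 returns an $\epsilon$-certificate in time $\tilde O(mn^2+n^{3.5}+\min\{m,n^2\}^{2.5})$.

Write $N(w)=\sum_iw_iv_iv_i^\top$, $Z^*=K^\top X^*K$ and $Y^*=Z^*+(Z^*)^{-1}$. Then $N(w^*)=(Z^*)^{-1}$ and $\sigma_i(w)=v_i^\top N(w)^{-1}v_i$. Also $|v_i|^2=\sigma_i(w^0)\le4R$.

**Lemma 4.2 (Warm start).** $\|Z^*-I\|_F\le1/20$.

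*Proof.* Let $\delta=1/(4000n)$. By Lemma 2.1 and Definition 2.2,
$$\operatorname{Tr}Z^*\le\sum_iw_i^0s_i(y^*)\le e^\delta n,\qquad \operatorname{Tr}\big((Z^*)^{-1}\big)=\sum_iw_i^*\sigma_i(w^0)\le e^\delta n .$$
So the eigenvalues of $Z^*$ satisfy $\sum_j(\lambda_j-1)^2/\lambda_j\le2n(e^\delta-1)\le10^{-3}$. In particular $\lambda_j\le2$, and hence $\sum_j(\lambda_j-1)^2\le1/400$. ∎

**Lemma 4.3 (Contraction).** Suppose $\|Z-Z^*\|_F\le1/20$. Let $(Z',y')$ minimize $F$ exactly, and set $w_i=\beta e_i(Z',y')_+$. Then $N(w)=Y-Z'$ and $\sum_iw_ia_i=0$. Moreover,
$$\|Y-Y^*\|_F\le\tfrac14\|Z-Z^*\|_F,\qquad \|Z'-Z^*\|_F^2+|w|^2/\beta\le\|Y-Y^*\|_F^2+\xi^2 .$$

*Proof.* The two identities say that $\nabla F=0$.

The spectra of $Z$ and $Z^*$ lie in $[0.9,1.1]$, where $f(t)=t+1/t$ is $\frac14$-Lipschitz. If $(\lambda_j,u_j)$ and $(\mu_l,u'_l)$ are their orthonormal eigenpairs, then
$$\|f(Z)-f(Z^*)\|_F^2=\sum_{j,l}(f(\lambda_j)-f(\mu_l))^2(u_j^\top u'_l)^2\le\tfrac1{16}\|Z-Z^*\|_F^2 .$$

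Let $\Delta=Z'-Z^*$, $e_i=e_i(Z',y')$ and $e_i^*=e_i(Z^*,y^*)$. Since $\sum_i(w_i-w_i^*)a_i=0$,
$$\langle Y-Y^*,\Delta\rangle-\|\Delta\|_F^2=\langle N(w)-N(w^*),\Delta\rangle=\sum_i(w_i-w_i^*)(e_i-e_i^*).$$
We have $e_i^*\le0$ and $w_i^*e_i^*=0$, so the $i$-th summand is at least $(w_i-w_i^*)e_i$. Checking both signs of $e_i$ shows that this is at least $(w_i-w_i^*)w_i/\beta$. Thus the right side is at least $(|w|^2-|w^*|^2)/(2\beta)$.

The left side is at most $\frac12\|Y-Y^*\|_F^2-\frac12\|\Delta\|_F^2$. The claim follows from $|w^*|^2/\beta\le n^2/\beta=\xi^2$. ∎

*Proof of Theorem 4.1.* The Bregman divergence of $t_+^2/2$ between $a$ and $b$ is at least $(a_+-b_+)^2/2$. Therefore
$$F(\tilde Z,\tilde y)-F(Z',y')\ge\tfrac12\|\tilde Z-Z'\|_F^2+|\tilde w-w|^2/(2\beta).$$
The prescribed accuracy gives $\|\tilde Z-Z'\|_F\le\xi$ and $\|\tilde w-w\|_1\le\xi/(4R)$. By Lemma 4.3,
$$\|\tilde Z-Z^*\|_F\le\tfrac14\|Z-Z^*\|_F+2\xi .$$
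With Lemma 4.2, the iterates stay within $1/20$ of $Z^*$, and the last round starts within $3\xi$ of it.

In the last round, Lemma 4.3 gives $\|Y-Y^*\|_F\le\xi$, $\|Z'-Z^*\|_F\le2\xi$ and $|w|\le\sqrt2\,n$. Hence $N(w)$ and $N(\tilde w)$ are within $4\xi$ of $(Z^*)^{-1}$, and $\tilde Z$ is within $3\xi$ of $Z^*$. It follows that $N(\tilde w)^{-1}\preceq(1+O(\xi))\tilde Z$. Also $e_i(\tilde Z,\tilde y)\le\tilde w_i/\beta\le\xi$. Consequently
$$\sigma_i(\tilde w)\le(1+O(\xi))\big(s_i(\tilde y)+\xi\big)=(1+O(\xi))\,s_i\Big(\frac{\tilde y}{1+\xi}\Big).$$
In particular the returned point lies in $P$.

For $z\in P$, we use $\sum_iw_ia_i=0$ and $w_ie_i\ge0$ to get
$$\sum_iw_is_i(z)=\sum_iw_is_i(y')\le\langle N(w),Z'\rangle\le(1+O(\xi))n .$$
Replacing $w$ by $\tilde w$ adds at most $\xi$. So the output is an $\epsilon$-certificate when $C$ is large.

Step 1 costs $\tilde O(mn^2+n^{3.5})$. By Lemma B.2, each round costs $\tilde O(mn^2+\min\{m,n^2\}^{2.5})$. ∎

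*Proof of Theorem 1.2.* Use Theorem 4.1 with accuracy $\epsilon^2/(300n)$ in Lemma 2.3, and then apply Lemma 2.4. For symmetric $P$, one certificate gives (1). ∎

## 5 Rounding Algorithm

For rounding we work with the lengths $\sqrt{\sigma_i}$, and no outer loop is needed. Constraints with $|a_i|<1/R$ are never tight on $P$, so we delete them.

> **Algorithm 3: Rounding a polytope**
>
> 1. Set $\eta=\epsilon/10$, $\kappa=\eta/m$, $T=\lceil CL/\eta\rceil$ and $u^1=(\kappa/R^2)\mathbf 1$.
> 2. For $k=1,\dots,T$:
>    - Compute $r^k$ with $\sqrt{\sigma_i(u^k)}\le r_i^k\le e^\eta\sqrt{\sigma_i(u^k)}$.
>    - Set $\pi_i^k=u_i^k(r_i^k)^2+\kappa$, and let $y^k$ be an $\eta$-center of $\pi^k$.
>    - Set $u_i^{k+1}=\pi_i^k/(r_i^ks_i(y^k))$.
> 3. With $\bar u=\frac1T\sum_{k=1}^Tu^{k+1}$ and $\bar y=\frac1T\sum_{k=1}^Ty^k$, return $E=E(\bar y,e^{-2\eta}M(\bar u)^{-1})$.

*Proof of Theorem 1.3.* We have $\|\pi^k\|_1\le e^{3\eta}n$, so (3) gives
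$$\sum_iu_i^{k+1}r_i^ks_i(z)\le e^{4\eta}n\qquad\forall z\in P. \tag{7}$$

*The weights are moderate.* We show by induction that $\kappa/R^2\le u_i^k\le U:=4n^2R^2m$. By AM–GM and $s_i\le2R$,
$$u_i^{k+1}\ge\sqrt{u_i^k\kappa}/R\ge\kappa/R^2 .$$
Since $M(u^k)\preceq mUI$, we have $r_i^k\ge1/(R\sqrt{mU})$. Then (7) at $z=0$ gives $u_i^{k+1}\le2nR\sqrt{mU}=U$. In particular $u^{T+1}\ge u^1$, so
$$M(\bar u)\succeq\frac1T\sum_{k=1}^TM(u^k). \tag{8}$$

*The ellipsoid is inscribed.* We have $\sqrt{\sigma_i(u^k)}/s_i(y^k)\le u_i^{k+1}/u_i^k$. By (8), Jensen's inequality and telescoping,
$$\tfrac12\log\sigma_i(\bar u)\le\log s_i(\bar y)+\frac1T\log\frac{UR^2}\kappa\le\log s_i(\bar y)+\eta .$$

*A translate of its dilation covers $P$.* Let $c=M(\bar u)^{-1}\sum_i\bar u_ia_i$, so that $\sum_i\bar u_is_i(c)a_i=0$. Take $z\in P$, put $h=z-c$, and write $\|h\|_M^2=h^\top Mh$. Then
$$\|h\|_{M(\bar u)}^2=\sum_i\bar u_i\big(s_i(c)-s_i(z)\big)a_i^\top h=-\sum_i\bar u_is_i(z)\,a_i^\top h .$$
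Since $|a_i^\top h|\le r_i^k\|h\|_{M(u^k)}$, inequalities (7) and (8) and Cauchy–Schwarz bound the right side by
$$e^{4\eta}n\cdot\frac1T\sum_{k=1}^T\|h\|_{M(u^k)}\le e^{4\eta}n\,\|h\|_{M(\bar u)} .$$
Thus $P\subseteq c+e^{5\eta}n(E-\bar y)$, and $e^{5\eta}\le1+\epsilon$. The running time follows from Lemmas 3.1 and C.1. ∎

## Appendix A: Preliminaries

We use three published results.

**Fact A.1 ($\ell_1$-regression [BLL+21, Theorem 1.2]).** Let $B\in\mathbb R^{k\times d}$ and $b\in\mathbb R^k$ have entries bounded by $W\geq2$, and let $0<\delta<1$. With probability at least $1/2$, one can find $z$ with $\|Bz+b\|_1\le\min_{z'}\|Bz'+b\|_1+\delta$ in time $(kd+d^{2.5})\log^{O(1)}(kW/\delta)$.

Repeating and keeping the best solution reduces the failure probability exponentially.

**Fact A.2 (Fast linear algebra [CW90, IMH82]).** For $k\times k$ matrices, products, inverses, Cholesky factors and maximal independent sets of rows can be computed in time $O(k^{2.5})$.

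Cutting into blocks, an $m\times n$ matrix or its transpose can be applied to $k\le n$ vectors in time $O(mn\sqrt k)$. For symmetric $P$, changing variables so that $A^\top A=I$ thus costs $O(mn^{1.5})$, and gives $\mathbb B\subseteq P\subseteq\sqrt m\,\mathbb B$.

**Fact A.3 (Sparse embeddings [Coh16]).** There is a random matrix $S$ with $O(n\log(n/\delta))$ rows and $O(\log(n/\delta))$ nonzeros per column such that, for each $B\in\mathbb R^{m\times n}$, we have $\frac12B^\top B\preceq(SB)^\top SB\preceq2B^\top B$ with probability at least $1-\delta$.

## Appendix B: Reduction to $\ell_1$-Regression

The next lemma uses piecewise linear approximation, in the spirit of [HS90] and of iterative refinement [AKPS19].

**Lemma B.1.** Let $F(z)=\sum_{j=1}^k\psi_j(c_j^\top z)$ on $\mathbb R^d$, where $d\le k\le W$ and $W\ge2$. Suppose that $|c_j|\le W$, and that each $\psi_j:\mathbb R\to\mathbb R$ is convex, $W$-Lipschitz and computable in constant time. Suppose also that $\{F\le F(0)\}\subseteq W\mathbb B$. With probability at least $1-1/W$, we can find $z$ with $F(z)\le\min\{F(0),\ \min F+1/W\}$ in time $(kd+d^{2.5})\log^{O(1)}W$.

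*Proof.* Let $z^*$ be a minimizer, and let the current point $z$ satisfy $F(z)\le F(0)$. Put
$$f_j(t)=\psi_j(c_j^\top z+t)-\psi_j(c_j^\top z),\qquad J=\lceil\log_2(8W^3)\rceil .$$
Let $\hat f_j$ interpolate $f_j$ linearly at the nodes $0$ and $\pm2^l$, $|l|\le J$. Extend it with slope $-W$ on the left and $W$ on the right. Then $\hat f_j$ is convex and $\hat f_j\ge f_j$.

We claim that
$$\hat f_j(t/2)\le\tfrac12f_j(t)+W2^{-J}\qquad\text{for }|t|\le2^J .$$
For $|t|<2^{-J}$ this follows from the Lipschitz bound. Otherwise there is a node $t'$ between $t/2$ and $t$, and convexity gives $\hat f_j(t/2)\le\frac t{2t'}f_j(t')\le\frac12f_j(t)$.

Let $\hat F(h)=\sum_j\hat f_j(c_j^\top h)$. Since $|c_j^\top(z^*-z)|\le2W^2$, the claim gives
$$\hat F\Big(\frac{z^*-z}2\Big)\le\frac{F(z^*)-F(z)}2+\frac1{8W}.$$
The two extreme slopes of $\hat f_j$ are opposite. So $\hat f_j$ is a constant plus a nonnegative combination of the functions $|t-t'|$ over the nodes $t'$. Minimizing $\hat F$ is therefore an $\ell_1$-regression with $O(kJ)$ rows and entries at most $W^{O(1)}$.

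Solve it to accuracy $1/(8W)$ by Fact A.1. The solution $h$ satisfies
$$F(z+h)-F(z^*)\le\tfrac12\big(F(z)-F(z^*)\big)+\frac1{4W}.$$
Keep the better of $z$ and $z+h$. The error at $z=0$ is at most $W^4$, so $O(\log W)$ rounds suffice. ∎

*Proof of Lemma 3.1.* Let $y^\circ$ maximize $\sum_i\pi_i\log s_i$. Then $\sum_i\pi_ia_i/s_i(y^\circ)=0$, so $\sum_i\pi_is_i(z)/s_i(y^\circ)=\|\pi\|_1$ for all $z$. Taking $z=0$ shows that $s_i(y^\circ)\ge\theta:=\min_j\pi_j/\|\pi\|_1$.

Let $\ell(s)=-\log s$ for $s\ge\theta/2$, continued by its tangent line for smaller $s$. Put $F(y)=\sum_i\pi_i\ell(s_i(y))$ and $t_i=|s_i(y)/s_i(y^\circ)-1|$. Since $\nabla F(y^\circ)=0$, the difference $F(y)-F(y^\circ)$ is a weighted sum of Bregman divergences of $\ell$. We have $t-\log(1+t)\ge t^2/3$ for $|t|\le1/2$, and convexity gives linear growth beyond that range. Hence
$$F(y)-F(y^\circ)\ge\tfrac16\sum_i\pi_i\min\{t_i^2,t_i\}.$$
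As $\max_it_i\ge|y-y^\circ|/(2R^2)$, the set $\{F\le F(0)\}$ lies in $e^{O(L)}\mathbb B$. Lemma B.1 with $W=e^{O(L)}$ finds $y$ with $s_i(y)\ge e^{-\eta}s_i(y^\circ)$ for all $i$. This gives (3). ∎

**Lemma B.2.** With high probability, one round of Algorithm 2 can be carried out in time $\tilde O(mn^2+\min\{m,n^2\}^{2.5})$.

*Proof.* By Lemma 4.3, the minimizer has $Y-Z'$ in the span of the matrices $v_iv_i^\top$. We choose an orthonormal basis $B_1,\dots,B_D$ of a space containing this span, with $D\le\min\{m,n^2\}$.

If $m\ge n^2$, take the standard basis of the symmetric matrices. Otherwise form the Gram matrix $\Gamma_{ij}=(v_i^\top v_j)^2$, find a maximal independent set $S$ of its rows, and factor $\Gamma_{SS}=HH^\top$. Take $B_l=\sum_{i\in S}(H^{-1})_{li}v_iv_i^\top$, stored implicitly. The coordinates of the $v_iv_i^\top$ are then the rows of $\Gamma_{[m],S}H^{-\top}$. This costs $O(m^{2.5})$. Converting coordinates back to a matrix costs $O(mn^2)$.

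Substitute $Z'=Y+\sum_l\zeta_lB_l$. Then $F$ is a sum of $m+D$ convex functions of linear forms in the $D+n$ variables $(\zeta,y)$, and $F(0)\le e^{O(L)}$. On $\{F\le F(0)\}$ we have $|\zeta|\le e^{O(L)}$ and $s_i(y)\ge-e^{O(L)}$ for all $i$, so $y\in e^{O(L)}P$.

Continue each summand by its tangent line wherever it exceeds $F(0)+1$. This makes the summands $e^{O(L)}$-Lipschitz, and changes neither the sublevel set nor the values on it. Lemma B.1 now applies with $W=e^{O(L)}$. ∎

## Appendix C: Runtime Analysis

For moderate $w$, Facts A.2 and A.3 give the inverse of a matrix $\tilde M$ with $\frac12M(w)\preceq\tilde M\preceq2M(w)$ in time $\tilde O(mn+n^{2.5})$. The iteration $x\leftarrow x+\frac12\tilde M^{-1}(b-M(w)x)$ contracts the error in the $M(w)$-norm by $3/4$. So $k\le n$ systems in $M(w)$ can be solved to relative error $e^{-CL}$ in total time
$$\tilde O(mn\sqrt k+n^{2.5}). \tag{9}$$

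**Lemma C.1.** For moderate $w$ and moderate $\eta<1$, all $\sigma_i(w)$ can be computed within a factor $e^{\pm\eta}$, with high probability, in time $\tilde O(mn\min\{\eta^{-1},\sqrt n\}+n^{2.5})$.

*Proof.* Let $k=\lceil CL/\eta^2\rceil$. If $k>n$, compute $\sigma(w)$ exactly in time $O(mn^{1.5})$.

Otherwise we follow [SS11]. For a standard Gaussian $\zeta\in\mathbb R^m$, the vector $g=M(w)^{-1}A^\top\operatorname{diag}(w)^{1/2}\zeta$ satisfies $a_i^\top g\sim N(0,\sigma_i(w))$. By the $\chi^2$ tail bound, the mean of $(a_i^\top g)^2$ over $k$ samples is within a factor $e^{\pm\eta/2}$ of $\sigma_i(w)$. The samples cost (9). The solver error is negligible because $\sigma_i(w)/|a_i|^2$ is moderate. ∎

*Proof of Theorem 3.3.* Leverage scores are at most $1$, so
$$\eta/m\le\pi_i^{k+1}\le e^\eta\tilde\sigma_i^k/\sigma_i(w^k)+1 .$$
By Lemma 3.4 and Markov's inequality, all $\pi^k$ are moderate with high probability. Then $\pi_i^k/(2R)\le w_i^k\le e^\eta\|\pi^k\|_1$, where the upper bound is (3) at $z=0$. So all $w^k$ are moderate, with bounds that do not depend on the anchor.

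We compute $\sigma(w^0)$ once, within a factor $e^{\pm\eta/2}$, by Lemma C.1. Each center costs $\tilde O(mn+n^{2.5})$. It remains to compute the vectors $Gp_i$ and $Gp_i^0$ in the same time.

Generate each row of $G$ implicitly as $(M_0^{-1/2}b)^\top$, where $b=A^\top\operatorname{diag}(w^0)^{1/2}\zeta$ and $\zeta$ is standard Gaussian. The corresponding entries of $Gp_i^0$ and $Gp_i$ are $a_i^\top g^0$ and $a_i^\top g$, where
$$g^0=M_0^{-1}b,\qquad g=M_0^{-1/2}Q^{-1/2}M_0^{-1/2}b=\frac2\pi\int_{-\infty}^\infty e^t\,M(w+e^{2t}w^0)^{-1}b\,dt .$$
The integral formula holds because, for each eigenvalue $\lambda$ of $Q$,
$$\frac2\pi\,\frac{e^t}{\lambda+e^{2t}}=\lambda^{-1/2}\cdot\frac1\pi\operatorname{sech}\big(t-\tfrac12\log\lambda\big),\qquad\int_{\mathbb R}\operatorname{sech}=\pi .$$

We evaluate it by quadrature, a standard method for matrix functions [HHT08]. The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\,\cdot/2)$. By Poisson summation, the trapezoidal rule with step $h$ has relative error $O(e^{-\pi^2/h})$, uniformly in $\lambda$. The eigenvalues of $Q$ are moderate, so we may truncate to $|t|\le O(L)$. Hence $O(L^2)$ linear systems with moderate weights give $g$ and $g^0$ to additive error $e^{-CL}$. By (9), this takes time $\tilde O(mn+n^{2.5})$.

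With high probability, $|Gp_i|$ and $|Gp_i^0|$ are at least $|a_i|e^{-O(L)}$. The errors in these vectors are at most $\sqrt q\,|a_i|e^{-CL}$, so for large $C$ they change (4) by a factor within $e^{\pm\eta/2}$. Summing over the $T=\tilde O(1/\delta)$ rounds gives the stated time. ∎
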